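\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\wn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{Posterior-Averaged Curvature Controls Minibatch Kinetic Langevin Sampling of Logistic Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kinetic Langevin sampling with symmetric minibatch splitting (SMS--UBU) fits logistic Gaussian processes to millions of observations, but its Wasserstein guarantee rests on worst-case curvature. That guarantee needs a large friction and, whatever the preconditioner, a number of sweeps linear in the sample size $N$. We prove an $O(h^2\sqrt d)$ bound that holds at every friction and is governed by the extreme eigenvalues of the whitened Hessian \emph{averaged over the posterior}. We then show that the Hessian at a single posterior draw controls these averages up to a factor $O(1+b^2\log^2d)$, where $b$ is the prior scale of the field. Neither result assumes anything about how the data were generated. For a fixed representation, a preconditioner that is adequate at one draw and bounded whitened gradient noise, the certified number of sweeps falls from linear to polylogarithmic in $N$. For the predicted log-densities an effective dimension replaces $d$. An example shows that the step size cannot in general be entirely free of $N$.
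\end{abstract}

\section{INTRODUCTION}

A preconditioner is chosen to make a posterior look round where its mass lies. A guarantee based on the largest and smallest curvature over the whole space cannot register this. Conditional density estimation with a logistic Gaussian process (LGP) shows the gap clearly. Far from the posterior each fitted density collapses onto a point and the likelihood loses its curvature, so the global condition number grows with the number $N$ of observations in every linear coordinate system.

\citet{pjb} sample the LGP posterior by SMS--UBU \citep{pwcl} in Kronecker-whitened coordinates. Their Theorem~1 gives a Wasserstein bias of order $h^2\sqrt d$ in terms of global curvature bounds $m_R$ and $M_R$, for frictions $\gamma\ge\sqrt{8M_R}$. On their test problem $M_R/m_R=1.3\cdot10^8$ and the theorem asks for $\gamma\approx670$. They run $\gamma=2$, with a step set by a local curvature of $9.8$, and list both choices as outside their theory.

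Local curvature has been exploited for other samplers under assumptions on the data. \citet{altmeyer} obtains polynomial-time guarantees for generalised linear models, density estimation included, through a log-concave surrogate posterior. Closest to our aim, \citet{chak} replace global by local condition numbers for Gibbs sampling and Hamiltonian Monte Carlo. They assume a well-specified model, a Gaussian design and $N\gtrsim d$, and leave stochastic-gradient and higher-order methods open. \citet{chen} bound the bias of overdamped Langevin sampling for ridge-separable models with independent sub-Gaussian data. Low friction \citep{acz} and effective dimensions \citep{zhang} have been treated for full-gradient kinetic schemes under global smoothness bounds.

We analyse the unmodified minibatch sampler on an arbitrary data set. Our contributions are:
\begin{itemize}
\setlength\itemsep{0pt}
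\item a Wasserstein bound at every friction, whose rate, bias constant and admissible step depend polynomially on posterior averages of the curvature instead of on $m_R$ and $M_R$ (Section~\ref{sec:main});
\item a concentration inequality for the Hessian, by which one posterior draw controls these averages, with a loss that is only quadratic in the prior scale and does not grow with $N$ at fixed $d$ (Section~\ref{sec:draw});
\item a sweep count polylogarithmic in $N$ from an explicit initial law and, in the friction range of \citet{pjb}, the new bias bound for all times and all initial laws (Section~\ref{sec:cons});
\item a bound for the predicted log-densities in which $d$ appears neither in the error nor in the step size (Section~\ref{sec:field}).
\end{itemize}

\section{THE POSTERIOR AND THE SAMPLER}

\paragraph{Latent posterior.}
At fixed hyperparameters the posterior of $\xi\in\R^d$ is proportional to $e^{-U}$, where
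\begin{equation}
U(\xi)=\tfrac12\nm{\xi}^2+\sum_{n=1}^N\ell_n(\xi),\qquad
\ell_n(\xi)=-\langle\xi,F_n(u_n)\rangle+\log\sum_{q=1}^Q\omega_qe^{\langle\xi,F_n(z_q)\rangle}.
\label{eq:U}
\end{equation}
Here $u_n$ is the response of row $n$, and $z_q$ and $\omega_q>0$ are quadrature nodes and weights. In the LGP $F_n(u)=\phi_n\otimes\bm\psi(u)$, with covariate features $\phi_n\in\R^J$, $\nm{\phi_n}\le\sigma$, and Fourier features $\bm\psi(u)\in\R^{2(K-1)}$, $\nm{\bm\psi(u)}=s$. We write $G=\sum_n\phi_n\phi_n^\top$, $H=\sum_n\nabla^2\ell_n$ and $b=2\sup_{n,u}\nm{F_n(u)}\le2s\sigma$. Our theorems use only the form \eqref{eq:U}, so they also cover the non-stationary model of \citet{pjb} and multinomial logistic regression.

\paragraph{Whitening.}
Fix an invertible $R$ with $\nm R\le1$ and put $\xi=Rx$, $f(x)=U(Rx)$, $l_n(x)=\ell_n(Rx)$ and $H_R(x)=R^\top H(Rx)R$. The Kronecker whitening has $RR^\top=(I+G\otimes S)^{-1}$, where $S$ averages over the rows the covariance of $\bm\psi$ under the fitted node probabilities at a reference point. Let $\pi\propto e^{-f}$ and $\bar\pi=\pi\otimes\N(0,I)$. Distances are measured in $x$, and dominate those in $\xi$.

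\paragraph{SMS--UBU.}
A step of length $h$ runs $dx=v\,dt$, $dv=-\gamma v\,dt+\sqrt{2\gamma}\,dW$ exactly for time $h/2$, applies the impulse
\[
v\gets v-h\Bigl(R^\top Rx+n_b\sum_{n\in B}\nabla l_n(x)\Bigr),
\]
and runs the same flow for another $h/2$. Each sweep draws an independent uniform partition of the rows into $n_b$ equal batches and visits them forwards and then backwards. It lasts for time $\tau=2n_bh$. We denote by $\mu_k$ the law of $x$ after $k$ sweeps and by $\bar\mu_0$ the initial law of $(x,v)$.

\paragraph{The existing guarantee.}
Let $m_R=\lambda_{\min}(R^\top R)$ and $M_R=\lambda_{\max}(R^\top(I+n_bs^2G\otimes I)R)$. For $\gamma\ge\sqrt{8M_R}$ and $h<1/(2\gamma)$, \citet{pjb} prove
\begin{equation}
W_2(\mu_k,\pi)\le C_0e^{-m_Rhk/(8\gamma)}+C_1h^2\bigl(\sqrt d+\sqrt{m_R}\,bN/M_R\bigr).
\label{eq:old}
\end{equation}
The constant $C_1$ depends on $\gamma,m_R,M_R,n_b$ and a third-derivative bound of order $N$. The exponent is at most $km_R/(128M_R)$, and the definitions give $M_R/m_R\ge1+n_bs^2\lambda_{\max}(G)$ for \emph{every} $R$. In a fixed representation $\lambda_{\max}(G)$ is typically of order $N$, and so is the number of sweeps before \eqref{eq:old} begins to decay.

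\section{GUARANTEES}

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $Z\sim\N(0,I_d)$. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Averaged curvature suffices}
\label{sec:main}

We replace $M_R$, $m_R$ and the gradient spread $bN$ by
\[
\bar\lambda=\E_\pi\lambda_{\max}(\nabla^2f),\qquad
\frac1{\bar m}=\E_\pi\frac1{\lambda_{\min}(\nabla^2f)},\qquad
\varsigma^2=\sum_n\nm{\E_\pi\nabla l_n}^2 .
\]
Always $\bar\lambda\le M_R$, $\bar m\ge m_R$ and $\varsigma\le b\sqrt N$. The third-derivative bound is replaced by the typical oscillation of the field along a random whitened direction,
\[
w=\E\osc(Z),\qquad\osc(v)=\max_{n,q,q'}\langle Rv,F_n(z_q)-F_n(z_{q'})\rangle .
\]
Finally set
\[
\Lambda=2+\bar\lambda+\frac1{\bar m}+w+\frac1\gamma,\qquad
\alpha=\min\Bigl\{\gamma,\frac1\gamma,\frac{\bar m}\gamma\Bigr\},\qquad
\chi=\Bigl\lVert\frac{d\bar\mu_0}{d\bar\pi}\Bigr\rVert_{L^3(\bar\pi)} .
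\]

\begin{theorem}\label{thm:main}
Consider any data set, any $R$ as above and any $\gamma>0$. If $\tau=2n_bh\le1$ and $k\ge1$ satisfy
\begin{equation}
\tau^2\sqrt{d+\varsigma^2}\;\log^8(3\chi Nk/\tau)\le\Lambda^{-C},
\label{eq:step}
\end{equation}
then
\[
W_2(\mu_k,\pi)\le\Lambda^C\Bigl(\chi\,e^{-c\alpha\tau k}+\tau^2\sqrt{d+\varsigma^2}\Bigr).
\]
\end{theorem}

No global curvature bound enters, and a step allowed by \eqref{eq:step} may be unstable in part of the space. The proof writes the chain as a sum of two processes. One is the response of a damped oscillator to the splitting error, and has size $\tau^2$. The other follows the exact dynamics up to a small extra force, so its law stays comparable to $\bar\pi$ and it meets the curvature that the posterior meets. High curvature is rare under $\pi$ because its square root is Lipschitz in the Hessian metric (Appendix~\ref{app:coupling}). Comparison through an auxiliary process and Girsanov's theorem is used in a different form by \citet{acz}, and the separation of a linear part of the error by \citet{chen}.

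The sample size cannot be deleted from \eqref{eq:step}. The obstruction is the explosion of explicit schemes found by \citet{hjk}.

\begin{proposition}\label{prop:lower}
Let $\gamma=2$ and fix any $h>0$. There are posteriors of the form \eqref{eq:U}, one for each $N$, with $d=n_b=\chi=1$, $\varsigma=0$ and $\Lambda\le10$, for which $W_2(\mu_2,\pi)\ge N^{1-o(1)}$ as $N\to\infty$.
\end{proposition}

The example has three nodes whose weights depend on $N$. It shows that some decrease of the step with $N$ is needed in the generality of Theorem~\ref{thm:main}, not that the logarithmic factor is optimal.

\subsection{One posterior draw controls the averages}
\label{sec:draw}

Self-concordance \citep{bach} compares the Hessians at two points up to the exponential of the oscillation of the field between them. Between posterior draws the loss is much smaller. Let $\bar H$ be the posterior mean of $H$, and $d_{\mathrm{eff}}=\tr\{\bar H(I+\bar H)^{-1}\}\le\min\{d,Nb^2\}$.

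\begin{theorem}\label{thm:draw}
For any data set and $\delta\in(0,1)$, a posterior draw $\hat\xi$ has the following property with probability at least $1-\delta$. For every $R$, the smallest and largest eigenvalues $\hat m$ and $\hat\lambda$ of $R^\top\nabla^2U(\hat\xi)R$ satisfy
\[
\bar\lambda\le L\hat\lambda,\qquad\bar m\ge\hat m/L,\qquad
L=C\Bigl(1+b^2\log^2\frac{3+d_{\mathrm{eff}}}\delta\Bigr).
\]
\end{theorem}

The proof combines the Brascamp--Lieb inequality with the matrix Poincar\'e method of \citet{aoun}, in the symmetrised form of \citet{huang}. The model supplies a self-bounding property: in the Hessian metric, the squared derivatives of $H$ are dominated by $H$ itself. The remaining constants have elementary bounds.

\begin{proposition}\label{prop:const}
(a) $w\le b\sqrt{2\log(NQ)}$. If $F_n(u)$ is an $L_F$-Lipschitz function of the pair formed by row $n$'s covariate and $u$, and these pairs lie in a subset of $\R^{D+1}$ of diameter $\Delta$, then also $w\le2L_F\Delta\sqrt{D+1}$.

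(b) For the Kronecker whitening, $\varsigma^2\le4Js^2/\lambda_{\min}(S)$.

(c) If the Kronecker whitening is built at $\hat\xi$, and there the node probabilities of any two rows differ by a factor of at most $\Omega$, then $\Omega^{-1}\le\hat m\le\hat\lambda\le\Omega$.
\end{proposition}

At $\gamma=2$, on the event of Theorem~\ref{thm:draw}, the Kronecker whitening at $\hat\xi$ therefore has $\Lambda\le3+2L\Omega+w$. The full whitening $R=\nabla^2U(\hat\xi)^{-1/2}$ has $\Lambda\le3+2L+w$ on every data set.

\subsection{Run length and long runs}
\label{sec:cons}

\begin{corollary}\label{cor:cost}
Let $\gamma=2$, $\varepsilon\in(0,1)$ and $\mathcal L=\log(3\Lambda\chi N(d+\varsigma^2)/\varepsilon)$. For a suitable $h$, $W_2(\mu_k,\pi)\le\varepsilon$ after
\[
k\le\Lambda^C(d+\varsigma^2)^{1/4}\,\mathcal L\,(\varepsilon^{-1/2}+\mathcal L^4)
\]
sweeps. The initial law $\N(x^*,M_R^{-1}I)\otimes\N(0,I)$, with $x^*$ the mode, has $\log\chi\le\frac d2\log(M_R/m_R)$.
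\end{corollary}

For the Kronecker whitening $M_R/m_R\le(1+n_bs^2\sigma^2N)^2$, so this start has $\log\chi=O(d\log N)$. Suppose that the representation is fixed and that $\Omega$ and $1/\lambda_{\min}(S)$ stay bounded as $N$ grows. Then the number of sweeps is polylogarithmic in $N$.

Condition \eqref{eq:step} limits $k$ to a stretched exponential of the inverse bias. Under the hypotheses of \eqref{eq:old}, both this limit and the need for an initial density disappear.

\begin{corollary}\label{cor:unif}
Let $\gamma\ge\sqrt{8M_R}$, $h<1/(2\gamma)$ and $\tau\le1$, and suppose that \eqref{eq:step} holds with $\chi k$ replaced by $8\gamma/(m_Rh)$. For every initial law with finite second moments and every $k$,
\[
W_2(\mu_k,\pi)\le C_0e^{-m_Rhk/(8\gamma)}+\Lambda^C\tau^2\sqrt{d+\varsigma^2},
\]
with $C_0$ depending on the initial law as in \eqref{eq:old}.
\end{corollary}

\subsection{The bias of the predicted densities}
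\label{sec:field}

Most of the $d$ latent directions hardly affect the predictions. Fix a set of covariates that contains the training ones, and let $\nm\xi_{\osc}$ be the largest oscillation in $u$ of the field over that set. The log-densities given by $\xi$ and $\xi'$ then differ by at most $\nm{\xi-\xi'}_{\osc}$, uniformly in the covariate and the response. Let $w_0=\E\nm Z_{\osc}$, which depends only on the prior and the covariate set, and
\[
d_R=1+\varsigma^2+\tr(R^\top\bar HR+I-R^\top R).
\]
For the Kronecker whitening $d_R\le1+2Nb^2$, however large $J$ and $K$ are.

\begin{corollary}\label{cor:field}
Let $\Lambda_0=\Lambda e^{w_0^2}$, $p\ge8$ and $\tau^2\sqrt{d_R}\le\Lambda_0^{-C}p^{-8}$. The state $\xi_k$ after $k\ge1$ sweeps can be coupled with a posterior draw $\xi$ so that, for an event $\mathcal G$ of probability at least $1-\chi ke^{-p}$,
\[
\bigl(\E\,\nm{\xi_k-\xi}_{\osc}^2\mathbf 1_{\mathcal G}\bigr)^{1/2}\le\Lambda_0^C\bigl(\chi e^{-c\alpha\tau k}+\tau^2\sqrt{d_R}\bigr).
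\]
\end{corollary}

\section{DISCUSSION}

The accuracy and the speed of SMS--UBU on an LGP posterior are decided by the curvature at a typical posterior point. This holds at a fixed moderate friction and for arbitrary data, including posteriors far from Gaussian, and it lets the benefit of whitening appear in the guarantee. Several limits remain. We do not track the exponent $C$, so the results give scalings and do not certify a particular numerical step. Unlike \eqref{eq:old}, they apply only when the bias term is already below one in whitened units. The explicit start costs a higher power of $d$ than a warm one, and Corollary~\ref{cor:field} is exponential in the prior scale. Theorem~\ref{thm:draw} concerns a posterior draw, whereas \citet{pjb} measure curvature at the average of their chains. Like theirs, our analysis holds $R$ and the hyperparameters fixed and uses every row in every sweep.

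\appendix

\section{PROOFS}
\label{app:proofs}

We write $\nm\cdot_p$ for $L^p$ norms.

\paragraph{Results used.}
Besides textbook Gaussian and martingale inequalities, we use the following.
\begin{itemize}
\setlength\itemsep{0pt}
\item[(F1)] For a density proportional to $e^{-f}$ with $\nabla^2f\succ0$, $\Var\varphi\le\E\,\nabla\varphi^\top(\nabla^2f)^{-1}\nabla\varphi$ \citep{bl}.
\item[(F2)] The Poincar\'e constant $C_P$ of a log-concave law is at most $C$ times the largest variance of a $1$-Lipschitz function \citep{milman}. With (F1) this gives $C_P\le C/\bar m$ for $\pi$, a bound of the type found by \citet{veysseire}.
\item[(F3)] $W_2(\mu,\pi)^2\le2C_P\Var_\pi(d\mu/d\pi)$ \citep{liu}.
\item[(F4)] If $\xi$ has a log-concave density with respect to the standard Gaussian, then $\E\varphi(\xi-\E\xi)\le\E\varphi(Z)$ for convex $\varphi$ \citep{harge}.
\item[(F5)] Let $P_t$ be the kinetic Langevin semigroup of a smooth, strongly convex potential with bounded Hessian and $C_P\le1/m$. On mean-zero functions in $L^2(\bar\pi)$ its norm is at most $C\exp\{-ctm\gamma/(\sqrt m+\gamma)^2\}$ \citep[Theorem~1]{clw}. For our $f$ this is at most $Ce^{-c\alpha t}$, by (F2).
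\end{itemize}
We also need a standard moment bound. Suppose that $\Var\varphi\le\E|\nabla\varphi|_*^2$ for all $\varphi$, where the norm $|\cdot|_*$ may depend on the point. For $\varphi\ge0$ and $p\ge2$, applying this to $\varphi^{p/2}$ and using H\"older's inequality gives $\nm\varphi_p^2\le\nm\varphi_{p/2}^2+\frac{p^2}4\nm{\,|\nabla\varphi|_*}_p^2$. By iteration,
\begin{equation}
\nm\varphi_p\le\nm\varphi_2+p\,\nm{\,|\nabla\varphi|_*}_p .
\label{eq:lp}
\end{equation}

\paragraph{Derivatives of the likelihood.}
Let $\E_n$ denote expectation under the node probabilities of row $n$, and put $\tilde F_n=F_n-\E_nF_n$, so that $\nm{\tilde F_n}\le b$. The second and third derivatives of $\ell_n$ are the second and third moments of $\tilde F_n$. Since $|\langle Rv,\tilde F_n\rangle|\le\osc(v)$, Cauchy--Schwarz gives
\begin{equation}
|\nabla^3l_n(v,y,z)|\le\osc(v)\,(y^\top\nabla^2l_n\,y)^{1/2}(z^\top\nabla^2l_n\,z)^{1/2},
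\qquad H_R(x+v)\preceq e^{\osc(v)}H_R(x),
\label{eq:sc}
\end{equation}
the second bound by integrating the first. From $\E|\langle y,Z\rangle|=\sqrt{2/\pi}\nm y$ we obtain
\begin{equation}
\nm{R^\top(F_n(z_q)-F_n(z_{q'}))}\le2w,\qquad\osc(v)\le2w\nm v .
\label{eq:w}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Apply Theorem~\ref{thm:coupling} of Appendix~\ref{app:coupling} with $[v]=(1+2w)\nm v$, $\Gamma=2\Lambda$, $d_*=d+\varsigma^2$ and $p=12\log(3\chi Nk/\tau)$. Its hypotheses follow from \eqref{eq:w}, from $\kappa\le2+\lambda_{\max}(\nabla^2f)$ and from \eqref{eq:step}. It gives the required bound on the event $\mathcal G$.

On the complement we use a crude estimate. Let $\bar x$ be the mean of $\pi$ and $\bar g_n=\E_\pi\nabla l_n$. Since $\E_\pi\nabla f=0$, we have $R^\top R\bar x=-\sum_n\bar g_n$. Also $\nm{\bar g_n}\le\varsigma$, and $\nm{\nabla l_n-\bar g_n}\le2w$ by \eqref{eq:w}. Every batch gradient is therefore $R^\top R(x-\bar x)$ plus a vector of norm at most $2N(w+\varsigma)$.

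Along an eigenvector of $R^\top R$ with eigenvalue $\mu\in(0,1]$, the linear part of a step is a $2\times2$ matrix of norm at most $C$. Its determinant is $e^{-\gamma h}$ and its trace is $1+e^{-\gamma h}-h\mu(1-e^{-\gamma h})/\gamma\in[0,1+e^{-\gamma h}]$. Its eigenvalues thus lie in the closed unit disc, and by Schur triangularisation its $j$th power has norm at most $C(j+1)$. The noise of one step has $L^4$ norm at most $C\sqrt d$. By H\"older's inequality, (F2) and \eqref{eq:lp}, the centred initial state has $L^4$ norm at most $\Lambda^C\chi^{1/4}\sqrt d$. There are at most $2Nk$ steps, so the state $(x_k,v_k)$ after $k$ sweeps satisfies
\begin{equation}
\nm{(x_k-\bar x,v_k)}_4\le\Lambda^C\chi^{1/4}N^3k^2\sqrt{d_*}.
\label{eq:crude}
\end{equation}
The same bound holds for a centred draw from $\bar\pi$. Hence $\mathcal G^c$ contributes at most $\Lambda^C\chi^{1/4}N^3k^2\sqrt{d_*}\,(\chi ke^{-p})^{1/4}\le\Lambda^C\tau^2\sqrt{d_*}$ to the $L^2$ distance. \qed

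\paragraph{Proof of Proposition~\ref{prop:lower}.}
Take $R=1$ and $\bar\mu_0=\bar\pi$. Use three nodes with statistics $-1,0,1$ and weights $1/N,1,1/N$, and put every observation at the middle node. Then $f(x)=x^2/2+N\log(1+2N^{-1}\cosh x)$. Symmetry gives $\varsigma=0$. We have $1\le f''\le1+2\cosh x$, $\E_\pi\cosh x\le e^{1/2}$ by (F4), and $w=2\E|Z|$, so $\Lambda\le10$. The likelihood force $\varphi(x)=f'(x)-x$ satisfies $|\varphi(x)|\asymp\min\{e^{|x|},N\}$ for $|x|\ge1$.

In the rest of this proof constants may depend on $h$. Let $x_0$ be the initial position, $x_1,\dots,x_4$ the positions at the four impulses and $x_5$ the final position. Put $t=\frac12\log\log\log N$. Consider the event that $x_0$ and all noise increments are at most one in absolute value and that $x_1\in[t,t+1]$. The initial velocity is an independent Gaussian that enters $x_1$ with a fixed positive coefficient, so this event has probability at least $ce^{-Ct^2}=N^{-o(1)}$.

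On this event the velocity before impulse $j$ is $O(1+|x_j-x_{j-1}|)$. Thus $x_{j+1}=-c_j\varphi(x_j)+O(1+|x_j|+|x_{j-1}|)$, with $c_j>0$ depending only on $h$. Successively, $|x_2|\asymp\sqrt{\log\log N}$, then $\log|x_3|\asymp\sqrt{\log\log N}$, and then $\log|x_4|=|x_3|+O(1)$. For large $N$ this gives $\log N\le|x_4|\le N^{o(1)}$, whence $|x_5|\asymp N$. Finally $W_2(\mu_2,\pi)\ge\nm{x_5}_2-1$. \qed

\paragraph{Proof of Theorem~\ref{thm:draw}.}
Fix an odd integer $r\ge\log(3+d_{\mathrm{eff}})$. Put $\lambda=1+2000b^2r^2$, $B=(\bar H+\lambda I)^{-1/2}$ and $M(\xi)=BH(\xi)B$. Then $0\preceq\E M\preceq I$ and $\tr\E M\le d_{\mathrm{eff}}\le e^r$.

Let $\partial_i$ be the derivatives along a basis that is orthonormal for $\nabla^2U(\xi)$. Since $H\preceq\nabla^2U$, Cauchy--Schwarz gives, for all $y$ and $z$,
\[
\sum_i(z^\top\partial_iH\,y)^2
=\sup_{v^\top\nabla^2Uv\le1}\Bigl(\sum_n\E_n\langle\tilde F_n,v\rangle\langle\tilde F_n,y\rangle\langle\tilde F_n,z\rangle\Bigr)^2
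\le\sum_n\E_n\langle\tilde F_n,y\rangle^2\langle\tilde F_n,z\rangle^2 .
\]
Replace $y$ by $By$, sum over the columns $z$ of $B$, and use $\nm{B\tilde F_n}^2\le b^2/\lambda$. The result is
\begin{equation}
\sum_i(\partial_iM)^2\preceq(b^2/\lambda)\,M .
\label{eq:self}
\end{equation}

Let $\xi,\xi'$ be independent posterior draws and $T=M(\xi)-M(\xi')$. Write $\nm T_{(j)}=(\E\tr|T|^j)^{1/j}$. As $r$ is odd, $\E T^r=0$. In an eigenbasis of $T$, with eigenvalues $t_j$, a directional derivative of $T^r$ has entries $(\partial T)_{jl}\sum_{i<r}t_j^it_l^{r-1-i}$. The square of the sum is at most $r^2(t_j^{2r-2}+t_l^{2r-2})$, so $\nm{\partial(T^r)}_F^2\le2r^2\tr\{(\partial T)^2T^{2r-2}\}$. Apply (F1) for the law of $(\xi,\xi')$ to each entry of $T^r$, and then \eqref{eq:self} and H\"older's inequality:
\[
\nm T_{(2r)}^{2r}\le\frac{2r^2b^2}\lambda\,\E\tr\{(M(\xi)+M(\xi'))T^{2r-2}\}\le\frac1{500}\nm M_{(r)}\nm T_{(2r)}^{2r-2}.
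\]
By Jensen's inequality $\eta:=\nm{M-\E M}_{(2r)}\le\nm T_{(2r)}$. Interpolation with $\theta=1/(2r-1)$ gives
\[
\nm M_{(r)}\le\nm M_{(1)}^\theta\nm M_{(2r)}^{1-\theta}\le e\,(e^{1/2}+\eta)\le5(1+\eta).
\]
Hence $\eta^2\le(1+\eta)/100$, so $\eta\le1/8$. Markov's inequality yields $\Prob(\nm{M-\E M}>1/2)\le4^{-2r}\le e^{-r}$.

Let $\lambda(\xi)$ be the least $\lambda\ge1$ for which $\pm(H(\xi)-\bar H)\preceq\frac12(\bar H+\lambda I)$. We have shown that $\Prob(\lambda(\xi)>1+2000b^2r^2)\le e^{-r}$ for every admissible $r$. Therefore $3(\E\lambda(\xi)+\lambda(\hat\xi))\le L$ with probability at least $1-\delta$. For any $\xi$, with $\lambda=\lambda(\xi)+\lambda(\hat\xi)$,
\[
\nabla^2U(\xi)\preceq H(\xi)+\lambda I\preceq\tfrac32(\bar H+\lambda I)\preceq3(H(\hat\xi)+\lambda I)\preceq3\lambda\nabla^2U(\hat\xi),
\]
and the same holds with $\xi$ and $\hat\xi$ exchanged. Conjugate by $R$, pass to the extreme eigenvalues and average over $\xi$. \qed

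\paragraph{Proof of Proposition~\ref{prop:const}.}
(a) We have $w\le2\E\max_{n,q}\langle RZ,F_n(z_q)\rangle$, a maximum of $NQ$ centred Gaussians with standard deviation at most $b/2$. This gives the first bound. The second follows from the Sudakov--Fernique inequality, by comparison with the process $y\mapsto L_F\langle Z',y\rangle$, $Z'\sim\N(0,I_{D+1})$.

(b) The posterior mean of $\nabla\ell_n$ is $\phi_n\otimes y_n$ with $\nm{y_n}\le2s$. Hence $\varsigma^2\le4s^2\tr\{G(I+\lambda_{\min}(S)G)^{-1}\}\le4Js^2/\lambda_{\min}(S)$.

(c) A variance is a minimum of mean squares, so the row covariances $\Sigma_n$ of $\bm\psi$ satisfy $\Sigma_n\preceq\Omega\Sigma_{n'}$ for all $n,n'$. Averaging gives $\Omega^{-1}S\preceq\Sigma_n\preceq\Omega S$. Insert this into $H(\hat\xi)=\sum_n\phi_n\phi_n^\top\otimes\Sigma_n$. \qed

\paragraph{Proof of Corollary~\ref{cor:cost}.}
Take $\tau^{-1}=\Lambda^{C'}(d+\varsigma^2)^{1/4}(\varepsilon^{-1/2}+\mathcal L^4)$ and $k=\lceil C'\mathcal L/(\alpha\tau)\rceil$, and note that $\alpha\ge1/(2\Lambda)$. Then $\log(3\chi Nk/\tau)\le CC'\mathcal L$ and $\tau^2\sqrt{d+\varsigma^2}\le\Lambda^{-2C'}\min\{\varepsilon,\mathcal L^{-8}\}$. For a large absolute $C'$, \eqref{eq:step} holds and each term in Theorem~\ref{thm:main} is at most $\varepsilon/2$. The bound on $\chi$ is the usual consequence of $m_R\nm{x-x^*}^2\le2(f(x)-f(x^*))\le M_R\nm{x-x^*}^2$. \qed

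\paragraph{Proof of Corollary~\ref{cor:unif}.}
Let $\mathcal K$ be the kernel of a sweep and $\nu=m_Rh/(8\gamma)\le1$. Let $\mathcal W$ be the $2$-Wasserstein distance for the squared norm $\nm x^2+2\gamma^{-1}\langle x,v\rangle+M_R^{-1}\nm v^2$. This lies between $\frac12$ and $\frac32$ times $\nm x^2+M_R^{-1}\nm v^2$, and $M_R^{-1}\le\Lambda$. Every impulse uses the gradient of an $m_R$-strongly convex, $M_R$-smooth function. Under the stated conditions on $\gamma$ and $h$, $\mathcal K$ therefore contracts $\mathcal W$ by a factor of at most $e^{-\nu}$ \citep[Proposition~7, applied step by step]{pwcl}. So it suffices to treat $\bar\mu_0=\bar\pi$ and to take $C_0=\sqrt2\,\mathcal W(\bar\mu_0,\bar\pi)$.

Theorem~\ref{thm:main} holds for this start without its first term, by the last assertion of Theorem~\ref{thm:coupling}. It covers all $k\le k_1=\lceil3\nu^{-1}\log(3N/(\nu\tau))\rceil$. For $k>k_1$, contraction and \eqref{eq:crude} give
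\[
\mathcal W(\bar\pi\mathcal K^k,\bar\pi\mathcal K^{k_1})\le\frac{e^{-\nu k_1}}{1-e^{-\nu}}\,\mathcal W(\bar\pi\mathcal K,\bar\pi)
\le\Bigl(\frac{\nu\tau}{3N}\Bigr)^3\frac{\Lambda^CN^3\sqrt{d+\varsigma^2}}\nu\le\Lambda^C\tau^2\sqrt{d+\varsigma^2}.
\]
The triangle inequality completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:field}.}
Put $P=R^\top\bar HR+I-R^\top R$ and $[v]=\nm{Rv}_{\osc}+(v^\top Pv)^{1/2}$. As in \eqref{eq:w}, $\nm\cdot_{\osc}\le2w_0\nm\cdot$. Hence $\osc(v)\le[v]\le(2w_0+\Lambda)\nm v$ and $\E[Z]^2\le10w_0^2+2\tr P$.

Average the inequality $e^{-\osc(x-x')}H_R(x)\preceq H_R(x')$ over $x'\sim\pi$. By Jensen's inequality $H_R(x)\preceq e^{\E\osc(x-x')}R^\top\bar HR$, so $\kappa(x)\le1+\E e^{\osc(x-x')}$. Apply (F4) to two independent posterior draws, and then Gaussian concentration:
\[
\E_\pi\kappa\le1+\E\exp(\sqrt2\nm Z_{\osc})\le1+\exp(2w_0+4w_0^2).
\]
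Theorem~\ref{thm:coupling} now applies with $d_*=d_R$ and $\Gamma=\Lambda_0^C$. For the Kronecker whitening, $\tr\bar H$ and $\tr(I-R^\top R)\le\tr G\tr S$ are both at most $Nb^2/4$, which gives the stated bound on $d_R$. \qed

\section{COUPLING SMS--UBU TO THE POSTERIOR}
\label{app:coupling}

\paragraph{Setting.}
Let $[\cdot]$ be a seminorm on $\R^d$, and measure curvature by
\[
\kappa(x)=1+\sup_{[v]\le1}v^\top\bigl(H_R(x)+I-R^\top R\bigr)v .
\]
Assume that $\Gamma\ge\Lambda$ and $d_*\ge1+\varsigma^2$ satisfy
\begin{equation}
\osc(v)\le[v]\le\Gamma\nm v,\qquad\E_\pi\kappa\le\Gamma,\qquad\E[Z]^2\le\Gamma^2d_* .
\label{eq:hyp}
\end{equation}
Put $\epsilon=\tau^2\sqrt{d_*}$. The symbol $\lesssim$ hides a factor $\Gamma^C$, which never depends on the moment index $p$. In this appendix $s$ is a time variable, and $(X_t,\dot X_t)$ is the sampler in continuous time.

\begin{theorem}\label{thm:coupling}
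Let $p\ge8$, $\epsilon\le\Gamma^{-C}p^{-8}$ and $k\ge1$. There are $Y^*\sim\pi$ and an event $\mathcal G$ with $\Prob(\mathcal G^c)\le\chi ke^{-p}$ such that
\[
\nm{[X_{k\tau}-Y^*]\mathbf 1_{\mathcal G}}_2\lesssim\chi e^{-c\alpha\tau k}+\epsilon .
\]
If $\bar\mu_0=\bar\pi$, the first term can be omitted.
\end{theorem}

For $\beta\in\R^{N+1}$ let $f_\beta=\beta_0f+\sum_n\beta_nl_n$ and $\Psi_\beta=f_\beta-\beta_0\nm x^2/2$. Let $\Psi=f-\nm x^2/2$.

\begin{lemma}\label{lem:mom}
We have $\kappa(x+v)\le e^{\osc(v)}\kappa(x)$. For $\beta\in[-1,1]^{N+1}$, at every point,
\[
\nm{\nabla^2\Psi_\beta y}+[\nabla^2f_\beta y]\lesssim\kappa[y],\qquad
\nm{\nabla^2\Psi_\beta}_F\lesssim\kappa\sqrt{d_*},\qquad
[\nabla^3f_\beta(v,y)]\lesssim\kappa\osc(v)[y].
\]
For $(Y,V)\sim\bar\pi$ and $p\ge2$,
\[
\nm{\kappa(Y)}_p\lesssim p^2,\qquad\nm{\osc(V)}_p\lesssim\sqrt p,\qquad\nm{[V]}_p\lesssim\sqrt{pd_*},\qquad
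\nm{[\nabla f_\beta(Y)]}_p\lesssim p^3\sqrt{d_*}.
\]
In the last bound $\beta\in[-1,1]^{N+1}$ is independent of $Y$, and $\beta_1,\dots,\beta_N$ are exchangeable with sum zero.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:sc}. The matrix $\nabla^2\Psi_\beta=\sum_n(\beta_0+\beta_n)\nabla^2l_n-\beta_0(I-R^\top R)$ is a combination of positive semidefinite matrices with coefficients in $[-2,2]$. By Cauchy--Schwarz, $|z^\top\nabla^2\Psi_\beta y|\le2\kappa[y][z]\le2\Gamma\kappa[y]\nm z$. This gives the first pointwise bound, and taking $y=Z$ and averaging squares gives the second. The third follows in the same way from \eqref{eq:sc}.

For $[v]\le1$ we have $\osc(v)\le1$. By \eqref{eq:sc}, the derivative of $\{1+v^\top(H_R+I-R^\top R)v\}^{1/2}$ in direction $y$ is then at most $\frac12(y^\top H_Ry)^{1/2}$ in absolute value. Since $H_R$ is continuous and bounded, the supremum $\sqrt\kappa$ is Lipschitz and obeys the same bound almost everywhere. Its gradient thus has norm at most $\frac12$ in the metric $(\nabla^2f)^{-1}$. Now (F1) and \eqref{eq:lp} give $\nm{\sqrt\kappa}_{2p}\le\sqrt\Gamma+p$. The two bounds on $V$ are Gaussian concentration.

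Next fix $\beta$. By (F2), $\E\nm{\nabla\Psi_\beta-\E\nabla\Psi_\beta}^2\le C_P\E\nm{\nabla^2\Psi_\beta}_F^2\lesssim d_*$. For $\Psi_\beta=\Psi$ the left side is the Fisher information of $\pi$ relative to $\N(\E Y,I)$, because $\E\nabla\Psi=-\E Y$. The Gaussian log-Sobolev and Talagrand inequalities give $W_2(\pi,\N(\E Y,I))\lesssim\sqrt{d_*}$, and so $\nm{[Y-\E Y]}_2\lesssim\sqrt{d_*}$ by \eqref{eq:hyp}. Thus $\varphi=[\nabla f_\beta-\E\nabla f_\beta]$ has $\nm\varphi_2\lesssim\sqrt{d_*}$ and $\nm{\nabla\varphi}\lesssim\kappa$. By (F2) and \eqref{eq:lp}, $\nm\varphi_p\lesssim\sqrt{d_*}+p^3$.

It remains to bound $\E_\pi\nabla f_\beta=\sum_{n\ge1}\beta_n\bar g_n$, where $\bar g_n=\E_\pi\nabla l_n$. By exchangeability we may take $(\beta_n)_{n\ge1}$ to be a uniform permutation of a fixed vector. By convexity we may take that vector to be an extreme point of the zero-sum section of $[-1,1]^N$. Such a point consists of $\lfloor N/2\rfloor$ pairs $(1,-1)$ and at most one zero. Given the unordered pairs of rows $\{n_j,n_j'\}$ that receive them, the sum is $\sum_j\pm(\bar g_{n_j}-\bar g_{n_j'})$ with independent signs. The Khintchine--Kahane inequality bounds its $L^p$ norm by $C\sqrt p\,\varsigma$.
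\end{proof}

\begin{lemma}\label{lem:pert}
Let $e_t$ be progressively measurable with $\nm{e_t}\le\Gamma^{-C}$, and let
\begin{equation}
dY=V\,dt,\qquad dV=\bigl(e_t-\nabla f(Y)-\gamma V\bigr)dt+\sqrt{2\gamma}\,dW,\qquad(Y_0,V_0)\sim\bar\mu_0 .
\label{eq:pert}
\end{equation}
There is an absolute $c_1\in(0,1/20]$ such that, with $\chi_t=1+\chi e^{-c_1\alpha t}$, the density $\rho_t$ of $(Y_t,V_t)$ with respect to $\bar\pi$ satisfies $\nm{\rho_t}_3\le3\chi_t$. If also $\nm{e_t}_8\lesssim\epsilon\chi_t^{1/8}$ for all $t$, then $\nm{\rho_t-1}_2\lesssim e^{-c_1\alpha t}\nm{\rho_0-1}_2+\epsilon\chi_t$.
\end{lemma}

\begin{proof}
The operator $P_t-\bar\pi$ has norm at most $2$ on $L^1(\bar\pi)$. By (F5) and interpolation there is $c_1\in(0,1/20]$ such that, for $T=\log2/(c_1\alpha)$, the norm of $P_T-\bar\pi$ is at most $1/4$ on $L^2$ and on $L^{3/2}$. The same holds for its adjoint on $L^2$ and $L^3$. Note that $T/\gamma\lesssim1$ and $\chi_t=1+\chi2^{-t/T}$.

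Fix $t$ and $T'\le T$, and write $\mathcal Z=(Y,V)$. Girsanov's theorem gives a measure $\Prob^0$, equal to $\Prob$ on $\mathcal F_t$, under which $\mathcal Z$ follows the exact dynamics on $[t,t+T']$ with a Brownian motion $W^0$. The density process $\mathcal E_s=d\Prob/d\Prob^0|_{\mathcal F_s}$ is the stochastic exponential of $(2\gamma)^{-1/2}\int_t^se^\top dW^0$. The quadratic variation of this integral is at most $T\Gamma^{-2C}/(2\gamma)$, which is below any given absolute constant when $C$ is large. We may thus assume that $\E^0(|\mathcal E_{t+T'}-1|^3\mid\mathcal F_t)\le4^{-3}$ and $\E\mathcal E_s^4=\E^0\mathcal E_s^5\le2$. For bounded $\varphi$,
\begin{equation}
\int\varphi\,(\rho_{t+T'}-P_{T'}^*\rho_t)\,d\bar\pi=\E^0\{(\mathcal E_{t+T'}-1)\varphi(\mathcal Z_{t+T'})\}.
\label{eq:gir}
\end{equation}
By the conditional H\"older inequality the right side is at most $\frac14\E(P_{T'}|\varphi|^{3/2})^{2/3}(\mathcal Z_t)\le\frac14\nm{\rho_t}_3\nm\varphi_{3/2}$. Consequently $\nm{\rho_{t+T'}}_3\le\frac54\nm{\rho_t}_3$ and $\nm{\rho_{t+T}}_3\le1+\frac12\nm{\rho_t}_3$. Iterating proves the first claim.

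For the second, It\^o's isometry gives
\[
\Sigma^2:=\E^0\bigl((\mathcal E_{t+T'}-1)^2\mid\mathcal F_t\bigr)=\frac1{2\gamma}\int_t^{t+T'}\E\bigl(\mathcal E_s\nm{e_s}^2\mid\mathcal F_t\bigr)ds .
\]
Hence $\nm\Sigma_4^2\le(2\gamma)^{-1}\int_t^{t+T'}\nm{\mathcal E_s}_4\nm{e_s}_8^2\,ds\lesssim\epsilon^2\chi_t^{1/4}$. By Cauchy--Schwarz, \eqref{eq:gir} is at most
\[
\E\bigl\{\Sigma\,(P_{T'}\varphi^2)^{1/2}(\mathcal Z_t)\bigr\}
\le\bigl(\E\,\Sigma^2\rho_t(\mathcal Z_t)\bigr)^{1/2}\nm\varphi_2
\le\nm\Sigma_4\nm{\rho_t}_3^{3/4}\nm\varphi_2\lesssim\epsilon\chi_t\nm\varphi_2 .
\]
So $\nm{\rho_{t+T}-1}_2\le\frac14\nm{\rho_t-1}_2+\Gamma^C\epsilon\chi_t$, and the same holds for $T'<T$ without the factor $\frac14$. Iterate, using $\chi_t\le2\chi_{t+T}$.
\end{proof}

\begin{lemma}\label{lem:green}
The solution of $A''+\gamma A'+A=0$ with $A(0)=0$ and $A'(0)=1$ satisfies
\[
\sup_{t\ge0}e^{\alpha t/20}|A(t)|+\int_0^\infty e^{\alpha t/20}\bigl(|A|+|A'|+|A''|+\gamma A^2\bigr)dt\lesssim1 .
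\]
\end{lemma}

\begin{proof}
Let $r_\pm$ be the roots of $r^2-\gamma r+1$, so that $A(t)=\int_0^te^{-r_-s-r_+(t-s)}ds$. For $\gamma\le3$ they have real part at least $\gamma/9$ and modulus at most $3$, which gives $|A|+|A'|\le(1+4t)e^{-\gamma t/9}$. For $\gamma\ge3$ we have $r_-\in[1/\gamma,2/\gamma]$, $r_+\in[\gamma/2,\gamma]$ and $r_+-r_-\ge\gamma/2$. Then $|A|\le2\gamma^{-1}e^{-t/\gamma}$ and $|A'|\le2e^{-\gamma t/2}+4\gamma^{-2}e^{-t/\gamma}$. Conclude with $|A''|\le\gamma|A'|+|A|$, $\alpha\le\min\{\gamma,1/\gamma\}$ and $1/\gamma\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
(i) \emph{The splitting error.} Draw all partitions at time zero. The impulses occur at $t_j=(j-\frac12)h$, with batches $B(j)$. Define
\[
\theta_0(t)=h\,\#\{j\ge1:t_j\le t\}-t,\qquad
\theta_n(t)=h\sum_{t_j\le t}\bigl(n_b\mathbf 1\{n\in B(j)\}-1\bigr).
\]
The sampler solves
\[
d\dot X=-\bigl(\nabla f(X)+\gamma\dot X\bigr)dt+\sqrt{2\gamma}\,dW-\nabla f_{d\theta}(X),
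\]
where $\nabla f_{d\theta}=\nabla f\,d\theta_0+\sum_n\nabla l_n\,d\theta_n$. Each entry of $\theta$ is bounded by $\tau$. Within a sweep, $d\theta$ has total mass zero and is symmetric about the midpoint. So $\theta$ is antisymmetric there almost everywhere, and $\Theta(t)=\int_0^t\theta$ vanishes at the end of every sweep. Put
\[
\tilde\Theta(t)=\Theta(t)-\gamma\int_t^\infty e^{-\gamma(s-t)}\Theta(s)\,ds,\qquad\text{so that}\qquad\tilde\Theta'=\theta+\gamma\tilde\Theta .
\]
The entries of $\Theta$ are bounded by $\tau^2/2$ and those of $\tilde\Theta$ by $\tau^2$. At each time, and for each of the three vectors, entry $0$ is deterministic and the other entries are exchangeable with sum zero.

(ii) \emph{The decomposition.} Let $a_t=-\int_0^tA(t-s)\nabla f_{d\theta(s)}(X_s)$, which solves $d\dot a=-(a+\gamma\dot a)dt-\nabla f_{d\theta}(X)$ from rest. The impulses cancel in $(X-a,\dot X-\dot a)$, and this pair solves \eqref{eq:pert} with force $\nabla\Psi(X-a)-\nabla\Psi(X)$. For $\eta\in(0,1]$ let
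\[
\zeta=\inf\{t:\kappa(X_t-a_t)(\tau+[a_t])\ge\eta\},\qquad I_t=\mathbf 1\{t<\zeta\}.
\]
Let $(Y,V)$ solve \eqref{eq:pert} for all times with $e=I\,(\nabla\Psi(X-a)-\nabla\Psi(X))$. Then $X=Y+a$ and $\dot X=V+\dot a$ up to time $\zeta$. Before $\zeta$ we have $\osc(a)\le1$, so $\kappa\le3\kappa(Y)$ on the segment from $Y$ to $X$. Lemma~\ref{lem:mom} gives
\begin{equation}
\nm{e_t}\lesssim I_t\,\kappa(Y_t)[a_t]\le\eta .
\label{eq:force}
\end{equation}
We take $\eta=\Gamma^{-C}$, small enough for Lemma~\ref{lem:pert} and for step (iii).

For a process $y$ and $p\ge2$ let $\wn y_p=\sup_t\chi_t^{-1/p}\nm{y_t}_p$. In steps (ii)--(iv) the index $p\ge2$ is arbitrary. We have $\wn{yy'}_p\le\wn y_{2p}\wn{y'}_{2p}$. Since $\chi_s\le e^{\alpha(t-s)/20}\chi_t$ for $s\le t$, Lemma~\ref{lem:green} shows that convolution on $[0,t]$ with $|A|$, $|A'|$ or $|A''|$ has norm $\lesssim1$ for $\wn\cdot_p$.

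The partitions are independent of the initial state and of $W$, so the first claim of Lemma~\ref{lem:pert} also holds conditionally on them. By H\"older's and Jensen's inequalities, any functions $\varphi_t\ge0$ that depend on the state and the partitions satisfy
\begin{equation}
\wn{\varphi_t(Y_t,V_t)}_p\le3\sup_t\nm{\varphi_t(Y',V')}_{3p/2},
\label{eq:transfer}
\end{equation}
where $(Y',V')\sim\bar\pi$ is independent of the partitions. This transfers the moment bounds of Lemma~\ref{lem:mom} to $(Y_t,V_t)$.

(iii) \emph{A first-order bound.} Put $g^X=\nabla f_\theta(X)$ and $r^X=\nabla^2f_\theta(X)\dot X$, and define $g^Y,r^Y$ in the same way from $(Y,V)$. Since $dg^X=\nabla f_{d\theta}(X)+r^Xdt$ and $g^X_0=0$, integration by parts gives
\begin{equation}
a=-A'*g^X+A*r^X,\qquad\dot a=-g^X-A''*g^X+A'*r^X .
\label{eq:a}
\end{equation}
By Lemma~\ref{lem:mom} and \eqref{eq:transfer}, $\wn{[g^Y]}_p+\wn{[r^Y]}_p\lesssim p^3\tau\sqrt{d_*}$. Before $\zeta$, the same lemma gives
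\begin{equation}
[g^X-g^Y]+[r^X-r^Y]\lesssim\tau\kappa(Y)\bigl\{[\dot a]+(1+\osc(V))[a]\bigr\},
\label{eq:diff}
\end{equation}
where the term in $[\dot a]$ comes from $r^X-r^Y$ alone. Also $\tau\kappa(Y)\le\eta$ and $\kappa(Y)[a]\le1$ there. Hence $y=I[\dot a]$ satisfies, pathwise,
\[
y\le y^0+\Gamma^C\eta\,|A'|*y,\qquad\text{with}\qquad\wn{y^0}_p\lesssim p^3\tau\sqrt{d_*}.
\]
Choose $\eta$ so that the convolution operator on the right has norm at most $\frac12$ for every $\wn\cdot_p$. The paths of $y$ are locally bounded, so $y$ is dominated by the Neumann series of this Volterra inequality. Inserting the result into the first identity of \eqref{eq:a}, we obtain
\begin{equation}
\wn{I[\dot a]}_p+\wn{I[a]}_p\lesssim p^3\tau\sqrt{d_*}.
\label{eq:first}
\end{equation}

(iv) \emph{A second-order bound.} By \eqref{eq:diff} and \eqref{eq:first}, replacing $(g^X,r^X)$ by $(g^Y,r^Y)$ in the formula for $a$ changes $I[a]$ by $\lesssim p^6\epsilon$ in $\wn\cdot_p$. We integrate the two resulting terms by parts once more.

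The process $\mathcal Q=\nabla f_\Theta(Y)$ starts at zero and has derivative $g^Y+\nabla^2f_\Theta(Y)V$. Therefore
\[
A'*g^Y=\mathcal Q+A''*\mathcal Q-A'*\bigl(\nabla^2f_\Theta(Y)V\bigr),
\]
and Lemma~\ref{lem:mom} with \eqref{eq:transfer} gives $\wn{[A'*g^Y]}_p\lesssim p^3\epsilon$.

For $\mathcal J=\nabla^2f_{\tilde\Theta}(Y)V$, the term $\gamma\tilde\Theta$ in $\tilde\Theta'$ cancels the friction in It\^o's formula:
\[
d\mathcal J=(r^Y+\mathcal D)\,dt+\sqrt{2\gamma}\,\nabla^2f_{\tilde\Theta}(Y)\,dW,\qquad
\mathcal D=\nabla^3f_{\tilde\Theta}(Y)(V,V)+\nabla^2f_{\tilde\Theta}(Y)\bigl(e-\nabla f(Y)\bigr).
\]
It follows that
\[
(A*r^Y)_t=(A'*\mathcal J)_t-A(t)\mathcal J_0-(A*\mathcal D)_t-\sqrt{2\gamma}\int_0^tA(t-s)\nabla^2f_{\tilde\Theta(s)}(Y_s)\,dW_s .
\]
Lemma~\ref{lem:mom} and \eqref{eq:transfer} give $\wn{[\mathcal J]}_p+\wn{[\mathcal D]}_p\lesssim p^5\epsilon$. With Lemma~\ref{lem:green} this bounds the first three terms. In the stochastic integral write $\nabla^2f_{\tilde\Theta}=\tilde\Theta_0\,\mathrm{Id}+\nabla^2\Psi_{\tilde\Theta}$. The first part is an isotropic Gaussian vector with coordinate variance at most $2\gamma\tau^4\int A^2\lesssim\tau^4$, so its seminorm is $\lesssim\sqrt p\,\epsilon$ in $L^p$. By Burkholder's and Minkowski's inequalities, the Euclidean norm of the second part is, in $L^p$, at most
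\[
Cp\Bigl(\gamma\int_0^tA(t-s)^2\bigl\lVert\,\nm{\nabla^2\Psi_{\tilde\Theta(s)}(Y_s)}_F\bigr\rVert_p^2\,ds\Bigr)^{1/2}\lesssim p^3\epsilon\,\chi_t^{1/p}.
\]
Altogether,
\begin{equation}
\wn{I[a]}_p\lesssim p^6\epsilon .
\label{eq:second}
\end{equation}

(v) \emph{The stopping time.} Now let $p$ be as in the theorem. For $0\le j<k$, with integrals over $[j\tau,(j+1)\tau]$, put
\[
\Xi_j=\kappa(Y_{j\tau})\cdot\exp\Bigl(\int\osc(V_s)\,ds\Bigr)\cdot\Bigl(\tau+I_{j\tau}[a_{j\tau}]+\int I_s[\dot a_s]\,ds\Bigr).
\]
If $\zeta\le k\tau$, continuity gives $\kappa(Y_\zeta)(\tau+[a_\zeta])\ge\eta$. Then $\Xi_j\ge\eta$ for the index with $j\tau<\zeta\le(j+1)\tau$, or for $j=0$ if $\zeta=0$.

We bound the three factors in $L^{3p}$, using $\chi_t\le2\chi$ and $\tau^2\le\epsilon$. The first is $\lesssim\chi^{1/(3p)}p^2$. By Jensen's inequality in time, \eqref{eq:transfer} and Gaussian concentration, the second is at most $C\chi^{1/(3p)}\exp(\tau w+3p\tau^2\Gamma^2)\le C\chi^{1/(3p)}$. By \eqref{eq:first} and \eqref{eq:second}, the third is $\lesssim\chi^{1/(3p)}(\sqrt\epsilon+p^6\epsilon)$. Hence
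\[
\nm{\Xi_j}_p\lesssim\chi^{1/p}\bigl(p^2\sqrt\epsilon+p^8\epsilon\bigr).
\]
If the constant in the hypothesis on $\epsilon$ is large enough, this gives $\nm{\Xi_j}_p\le\chi^{1/p}\eta/3$. By Markov's inequality and a union bound, $\mathcal G=\{\zeta>k\tau\}$ satisfies $\Prob(\mathcal G^c)\le\chi k3^{-p}$.

(vi) \emph{Conclusion.} By \eqref{eq:force} and \eqref{eq:second}, $\wn e_8\lesssim\wn{\kappa(Y)}_{16}\wn{I[a]}_{16}\lesssim\epsilon$. So the second claim of Lemma~\ref{lem:pert} applies. Passing to the position marginal and using (F2) and (F3), we find $Y^*\sim\pi$, on an extension of the probability space, with
\[
\nm{Y_{k\tau}-Y^*}_2\lesssim\exp(-c_1\alpha\tau k)\,\nm{\rho_0-1}_2+\epsilon\chi_{k\tau}.
\]
On $\mathcal G$ we have $X_{k\tau}-Y^*=a_{k\tau}+(Y_{k\tau}-Y^*)$, and $\nm{[a_{k\tau}]\mathbf 1_{\mathcal G}}_2\lesssim\epsilon\chi_{k\tau}$ by \eqref{eq:second}. The bound follows from $\nm{\rho_0-1}_2\le\chi$ and $\epsilon\le1$. If $\bar\mu_0=\bar\pi$, then $\rho_0=1$ and $\chi_{k\tau}\le2$, so only the term $\epsilon$ remains.
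\end{proof}

\end{document}
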